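# Second-Order Complexity of Quasi-Newton Methods with Low-Precision Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A rounded gradient carries an error proportional to its norm, so on an ill-conditioned problem the stiff directions hide the flat ones. We study how much second-order efficiency survives when function values are inexact and gradients have normwise relative error $u$. Query points and the method's own arithmetic are assumed exact.

For nonconvex functions on $\mathbb R^n$ with known Lipschitz constants $L$ and $M$ for the gradient and Hessian, we give a regularized quasi-Newton method that finds an $\varepsilon$-stationary point with $\tilde O(\sqrt{nM}\,\Delta\,\varepsilon^{-3/2}+n)$ gradient evaluations. Here $\Delta$ is the initial gap. The method tolerates every $u\le10^{-3}$, uses no function values, and depends on $L$ only logarithmically.

For self-concordant functions with $L$-Lipschitz gradient, let $\ell=\log_2(L/\varepsilon^2)$ be large. A recursive version uses $(1+\Delta)(n\ell)^{O(\log\ell)}$ evaluations if $u\le\ell^{-C_0}$, where $C_0$ is an absolute constant. Conversely, if $n\ge\log_2\ell$ and $u\ge2^{-\sqrt\ell}$, every randomized method needs $\ell^{\Omega(\log\ell)}$ evaluations, even when $\Delta\le1$.

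## 1 Introduction

Our subject is the problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),
$$
where $f$ is smooth and neither its values nor its gradients are available exactly. Starting from $x_0$, we seek a point with $\|\nabla f(x)\|\le\varepsilon$. We write $\Delta=f(x_0)-\inf f$.

With exact evaluations, curvature information improves the worst-case complexity. If the Hessian is Lipschitz continuous, cubic regularization reduces the order $\varepsilon^{-2}$ of gradient descent to $\varepsilon^{-3/2}$ [12]. Gradient differences achieve the same exponent at a cost depending on $n$ [1, 7].

With inexact evaluations, less is known. Hamaguchi, Marumo, and Takeda [9] proved an $O(\varepsilon^{-2})$ bound for a regularized quasi-Newton method with noisy function values and exact gradients. Their method also performed well with gradients rounded to 16 bits, and they left the analysis of gradient errors open. Their experiments suggest a stronger question: can a quasi-Newton method be provably faster than gradient descent at fixed gradient precision?

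The obstacle is conditioning. Gradient differences with relative error $u$ generally determine the Hessian only to accuracy of order $uL$. A second-order step needs curvature at the scale $\sqrt{M\varepsilon}$, which is eventually much smaller.

We overcome this obstacle by learning the directions in which differences should be taken. Broyden updates model the gradient change, and space dilations lengthen those directions along which the change is small. This leads to three results.

1. **Nonconvex functions (Theorem 1).** If the gradient and Hessian are Lipschitz continuous with known constants, then $\tilde O(\sqrt{nM}\,\Delta\,\varepsilon^{-3/2}+n)$ evaluations suffice for every $u\le10^{-3}$. The required precision is independent of the dimension, the conditioning, and the target accuracy.
2. **Self-concordant functions (Theorem 2).** Suppose $f$ is self-concordant with $L$-Lipschitz gradient, and let $\ell=\log_2\max(16,L/\varepsilon^2)$. If $u\le\ell^{-C_0}$, then $(1+\Delta)(n\ell)^{O(\log\ell)}$ evaluations suffice.
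3. **A lower bound (Theorem 3).** In the second setting, $\ell^{\Omega(\log\ell)}$ evaluations are necessary if $n\ge\log_2\ell$, $u\ge2^{-\sqrt\ell}$, and function values are inexact.

For example, take $L/\varepsilon^2=2^n$ and $\Delta\le1$. With between $C_0\log_2 n$ and $\sqrt n$ bits of relative accuracy, the self-concordant problem has complexity $n^{\Theta(\log n)}$.

### 1.1 Comparison With Related Work

**Table 1.** Guarantees for smooth minimization. Only the leading dependence on $n$ and $\varepsilon$ is shown.

| Method | Noisy $f$ | Gradient error | Objective | Guarantee |
|---|---|---|---|---|
| Regularized quasi-Newton [9] | ✓ | none | nonconvex | $O(\varepsilon^{-2})$ |
| Noise-tolerant BFGS [15, 19] | ✓ | absolute | strongly convex | convergence to a neighborhood |
| Noisy line search [3] | ✓ | relative | nonconvex | $O(\varepsilon^{-2})$ above a noise floor |
| Finite-difference cubic method [7] | – | none | nonconvex, Lipschitz Hessian | $O(n^{1/2}\varepsilon^{-3/2})$ |
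| Adil et al. [1] | – | none | nonconvex, Lipschitz Hessian | $\tilde O(n^{1/3}\varepsilon^{-3/2})$ |
| Algorithm 2 | ✓ | relative and absolute | nonconvex, Lipschitz Hessian | $\tilde O(n^{1/2}\varepsilon^{-3/2})$ |

To our knowledge, Theorem 1 is the first $\tilde O(\varepsilon^{-3/2})$ bound obtained from gradients of fixed relative accuracy alone. Its dimension factor is larger than that of [1], which uses exact gradients. In convex optimization, Vasin and Gasnikov [17] show that a fixed relative error rules out the accelerated rate for a class of gradient methods.

For self-concordant functions, Vladu [18] learns preconditioners by rank-one updates from exact gradients. Kerger et al. [10] transfer convex algorithms to oracles with small absolute errors, and Basu, Kerger, and Molinaro [2] prove lower bounds for binary oracles. These results do not cover fixed relative accuracy.

Several of our tools are classical. We use Broyden's update and its Frobenius-norm analysis [5, 6], Shor's space dilation [16], and a determinant argument of the kind used in rescaling algorithms [8]. The dilations can be viewed as a persistent form of the lengthening in [15, 19]. Improving a preconditioner repeatedly at fixed precision also underlies Rump's inversion method [14]. We reuse curvature over many steps as in [7] and take inexact proximal steps as in [13]. Nested subproblems appear, for a different purpose, in memory-constrained optimization [4].

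### 1.2 Organization of the Paper

Section 2 gives background and the error model. Section 3 describes the algorithms, and Section 4 analyzes them. Section 5 proves the lower bound. Section 6 discusses limitations.

## 2 Preliminaries and Problem Setting

Norms are Euclidean or spectral unless marked otherwise.

### 2.1 Self-Concordant Functions

A convex $C^3$ function $\phi:\mathbb R^n\to\mathbb R$ is *self-concordant* if
$$
|D^3\phi(x)[v,v,v]|\le2\,(v^\top\nabla^2\phi(x)v)^{3/2}\qquad\text{for all }x,v.
$$
This property is preserved by affine substitutions and by adding convex quadratics.

Suppose that the Hessian is positive definite. Put $W=\nabla^2\phi(0)$, $\|w\|_W=\|W^{1/2}w\|$, and $\|g\|_*=\|W^{-1/2}g\|$. We use the following standard facts [11, Chapter 5].

- **(S1)** $\|\nabla\phi(w)-\nabla\phi(0)\|_*\ge\|w\|_W/(1+\|w\|_W)$.
- **(S2)** If $\|w\|_W\le1/2$, then $\nabla^2\phi(w)\succeq W/4$ and $\|\nabla\phi(w)-\nabla\phi(0)-Ww\|_*\le2\|w\|_W^2$.
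- **(S3)** If the Newton decrement $\nu=\|\nabla^2\phi(w)^{-1/2}\nabla\phi(w)\|$ is at most $1/2$, then $\phi(w)-\inf\phi\le\nu^2$.

### 2.2 Problem Setting

We keep the function-value model of [9] and impose an analogous model on gradients.

**Problem Setting.** An evaluation at $x$ returns $\bar f(x)$ and $\bar g(x)$ with
$$
|\bar f(x)-f(x)|\le\epsilon_{\rm f}\max(1,|f(x)|),\qquad
\|\bar g(x)-\nabla f(x)\|\le u\max(\varepsilon,\|\nabla f(x)\|).\tag{1}
$$
The errors are otherwise arbitrary. Query points and internal computations are exact.

Rounding each gradient component to IEEE half precision satisfies (1) with $u=2^{-11}$, barring overflow and underflow. Our algorithms never use $\bar f$.

Define the observable quantity $\Gamma(x)=\max(\varepsilon,\|\bar g(x)\|)$. For $u\le10^{-3}$, (1) gives
$$
\|\bar g(x)-\nabla f(x)\|\le1.01u\,\Gamma(x),\qquad
\tfrac12\Gamma(x)\le\max(\varepsilon,\|\nabla f(x)\|)\le2\Gamma(x).\tag{2}
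$$
In particular, $\|\bar g(x)\|\le\varepsilon/2$ implies $\|\nabla f(x)\|\le\varepsilon$.

## 3 Proposed Algorithms

### 3.1 Broyden Updates with Space Dilation

The common component approximately solves $Ad=b$ for an unknown matrix $A$ with $\|A\|\le\bar L$. It accesses $A$ through *probes*. For $\|d\|\le R$, a probe returns a vector $y=y(d)$ with
$$
\|y-Ad\|\le\omega\max(1,\|y\|),\tag{3}
$$
where $0<\omega\le1/10$. The solver stores a change of variables $P$ and a model $B$ of $AP$. Both are retained between requests.

> **Algorithm 1: Dilated Broyden Solver**
>
> Initialize $P=(\omega/\bar L)I$ and $B=0$. Given a *request*, which is a unit vector $b$, repeat:
>
> 1. Choose a unit vector $v$ such that $Bv$ is a nonnegative multiple of $b$.
> 2. Set $t=\min(1,R/\|Pv\|)$, $d=tPv$, and $y=y(d)$.
> 3. If $\|y\|>1$:
>    - If $\big\|y/\|y\|-b\big\|\le4\omega$, return the *solution* $d/\|y\|$.
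>    - Otherwise, make the *Broyden update* $B\leftarrow B+(y/t-Bv)v^\top$.
> 4. If $\|y\|\le1$:
>    - If $t<1$, return the *null direction* $d$.
>    - Otherwise, make the *dilation* $P\leftarrow P(I+vv^\top)$, $B\leftarrow B+(2y-Bv)v^\top$.

In step 1, normalize $B^{-1}b$ if $B$ is invertible, and take a null vector otherwise.

### 3.2 The Method for Nonconvex Functions

The regularization parameter is proportional to the *squared* gradient norm, so that every step acts on the same scale $\sigma$ of function values. Set
$$
\ell_1=\log_2\Big(2+\frac{L}{\sqrt{M\varepsilon}}\Big),\quad
m=\lceil n\ell_1\rceil,\quad
h=\frac1{100}\sqrt{\frac{\varepsilon}{Mm}},\quad
\sigma=\frac{\varepsilon h}4,\quad
\mu_j=\frac{2^j\varepsilon}{h}.
$$
We keep a separate copy of Algorithm 1 for each index $j$ that occurs.

> **Algorithm 2: Low-Precision Regularized Quasi-Newton Method**
>
> For $k=0,1,\dots$:
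>
> 1. Set $G_k=\|\bar g(x_k)\|$. If $G_k\le\varepsilon/2$, return $x_k$.
> 2. Let $j$ be the least integer with $\mu_j\ge G_k^2/\sigma$.
> 3. If copy $j$ does not exist, or was initialized at least $2^jm$ iterations ago, initialize it with $\omega=0.007$, $R=2/\mu_j$, and $\bar L=L+\mu_j$.
> 4. Send copy $j$ the request $b=-\bar g(x_k)/G_k$, using the probes
> $$y(d)=\frac{\bar g(x_k+G_kd)-\bar g(x_k)}{G_k}+\mu_jd.$$
> Let $d_k$ be its output, of either type.
> 5. If $\mu_j\bar g(x_k)^\top d_k<G_k/100$, take the *forward* step $x_{k+1}=x_k+G_kd_k$. Otherwise, take the *backward* step $x_{k+1}=x_k-G_kd_k$.

### 3.3 The Method for Self-Concordant Functions

Self-concordance bounds the linearization error of the gradient only in the local norm. Its Euclidean norm may be large enough to spoil a probe. We therefore probe a Moreau envelope, in which the stiffest directions have been minimized out.

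The envelope is evaluated recursively. Each evaluation approaches its target by repeated doubling, which supplies accurate starting points for the recursive calls.

Let $c>0$ be a sufficiently small absolute constant, and put $\theta_i=c^{(5/4)^i}$. In the procedure below, $q$ is a known quadratic with Hessian $\alpha I$, and $i$ is the recursion depth. The method is the call $\mathrm{Reduce}(0,x_0,0,0)$.

> **Algorithm 3: $\mathrm{Reduce}(q,x,i,\gamma)$**
>
> Put $\theta=\theta_i$ and repeat:
>
> 1. Set $\bar r=\bar g(x)+\nabla q(x)$ and $G=\|\bar r\|$. If $G\le\max(\gamma,c^i\Gamma(x)/2)$, return $x$.
> 2. If $\alpha\ge L$, set $x\leftarrow x-\bar r/(2\alpha)$ and go to step 1.
> 3. Set $\mu=G^2/\theta^8$, $\Lambda=\mu/\theta^2$, and $j^*=\lceil2\log_2(1/\theta)\rceil$. To evaluate $w(z)$ and $Y(z)$ for a vector $z$, put $w_{-1}=0$. For $j=0,\dots,j^*$, put $z_j=2^{j-j^*}z$ and compute
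> $$x+w_j=\mathrm{Reduce}\big(q+\tfrac\Lambda2\|\cdot-x-z_j\|^2,\ x+2w_{j-1},\ i+1,\ cG\big).$$
> Then $w(z)=w_{j^*}$ and $Y(z)=\Lambda(z-w(z))$.
> 4. Compute $Y_0=Y(0)$, and choose a unit vector $b$ with $Y_0=-\|Y_0\|b$. Send $b$ to a new copy of Algorithm 1 with $\omega=1/100$, $R=2/\mu$, $\bar L=\Lambda+\mu$, and probes
> $$y(d)=\frac{Y(Gd)-Y_0}{G}+\mu d.$$
> 5. With its output $d$, set $x\leftarrow x+w(\|Y_0\|d)$.

## 4 Theoretical Analysis

### 4.1 Assumptions

The first assumption holds throughout this section.

**Assumption 1.** The function $f$ is $C^2$ and bounded below, and $\|\nabla^2f(x)\|\le L$ for all $x$.

The next two are used for Algorithms 2 and 3, respectively.

**Assumption 2.** The Hessian of $f$ is $M$-Lipschitz, where $M>0$.

**Assumption 3.** The function $f$ is self-concordant.

### 4.2 The Linear Solver

**Lemma 1.** *Suppose all probes satisfy (3) for one matrix $A$ with $\|A\|\le\bar L$. Put $D=n\log_2(1+3(\bar LR/\omega)^2)$.*

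1. *The first $N$ requests to Algorithm 1 use at most $N+n+2D$ probes in total.*
2. *A returned solution satisfies $\|d\|\le R$ and $\|Ad-b\|\le5\omega$. A null direction satisfies $\|d\|=R$ and $\|Ad\|\le1+\omega$.*
3. *Every probed vector satisfies $\|Ad\|^2\le n+4D$.*

*Proof.* Part 2 follows directly from (3).

Let $Z=AP-B$. Both kinds of update leave $P$, $AP$, and $Z$ unchanged on $v^\perp$. The change in each squared Frobenius norm is therefore the change in the squared norm of the image of $v$.

A dilation doubles $\det P$ and increases $\|P\|_F^2$ by at most $3R^2$. After $ns$ dilations, the inequality $(\det P)^{2/n}\le\|P\|_F^2/n$ gives
$$
4^s\le1+3(\bar LR/\omega)^2s\le\big(1+3(\bar LR/\omega)^2\big)2^s.
$$
Thus there are at most $D$ dilations. Each increases $\|AP\|_F^2$ by at most $3(1+\omega)^2\le4$, and initially $\|AP\|_F^2\le n\omega^2$. This proves part 3.

After a dilation, $\|Zv\|\le2\omega$, so $\|Z\|_F^2$ increases by at most $4\omega^2$.

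Before a Broyden update, the distance from $y$ to the ray through $b$ is at least
$$
4\omega\sqrt{1-4\omega^2}\,\|y\|\ge3.9\omega\|y\|.
$$
This ray contains $tBv$, so $\|tZv\|\ge2.9\omega\|y\|$. After the update, $\|tZv\|\le\omega\|y\|$. Since $\|y\|>1\ge t$, the update decreases $\|Z\|_F^2$ by at least $4\omega^2$.

Initially $\|Z\|_F^2\le n\omega^2$, so there are at most $n+D$ Broyden updates. Every probe that causes no update completes a request. ∎

### 4.3 Complexity for Nonconvex Functions

Fix a nonterminal iteration of Algorithm 2, and write $x=x_k$, $G=G_k$, and $\mu=\mu_j$. Since $G>\varepsilon/2$, we have $j\ge1$ and
$$
\sigma/2<G^2/\mu\le\sigma,\qquad 2G/\mu\le h.\tag{4}
$$
Hence all probes and steps move a distance of at most $h$.

Let $H$ be the Hessian at the iterate where copy $j$ was last initialized, and put $A=H+\mu I$. By step 3, every point $x'$ within distance $h$ of $x$ satisfies
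$$
\|\nabla^2f(x')-H\|\le M2^jmh=10^{-4}\mu.\tag{5}
$$

**Lemma 2.** *Under Assumptions 1 and 2 with $u\le10^{-3}$, the probes of Algorithm 2 satisfy (3). Moreover, if iterations $k$ and $k+1$ are nonterminal, then $V_k=f(x_k)+0.007\sigma\ln G_k$ satisfies*
$$V_{k+1}\le V_k-\sigma/1000.$$

*Proof.* We have $\Gamma(x)\le2G$. The definition of a probe gives $\Gamma(x+Gd)\le(\|y\|+3)G$. By (2) and (5),
$$
\|y-Ad\|\le0.00101(\|y\|+5)+0.0002\le0.007\max(1,\|y\|).
$$
Thus Lemma 1 applies.

For the output $d$, put $\tau=\mu\|d\|\le2$ and $a=\mu\bar g(x)^\top d/G$. Taylor's formula, (2), and (5) give
$$
\frac{\mu}{G^2}\big(f(x\pm Gd)-f(x)\big)\le\pm a+\frac\mu2d^\top Ad-\frac{\tau^2}2+0.0022\tau,\tag{6}
$$
$$
\big\|\nabla f(x\pm Gd)-\bar g(x)\mp G(Ad-\mu d)\big\|\le0.00222G.\tag{7}
$$

For a null direction, $\tau=2$ and $\mu d^\top Ad\le2.014$. The chosen sign has $\pm a<0.01$, so the right side of (6) is below $-0.9$.

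For a solution, $\mu d^\top Ad\le-a+0.035\tau$. The right side of (6) is then at most
$$
-\frac{\tau^2}2+0.02\tau+
\begin{cases}0.005&\text{for a forward step},\\-0.015&\text{for a backward step}.\end{cases}
$$
The expression $-\tau^2/2+0.02\tau$ never exceeds $0.0002$, and it is below $-0.048$ when $\tau\ge1/3$.

By (7), (1), and Lemma 1, we always have $G_{k+1}/G\le2+\tau+0.042$. For a forward step along a solution, $G_{k+1}/G\le\tau+0.042$. Using (4), we obtain the following upper bounds.

| Case | $(f(x_{k+1})-f(x_k))/\sigma$ | $\ln(G_{k+1}/G_k)$ |
|---|---|---|
| $\tau\ge1/3$, including null directions | $-0.02$ | $1.40$ |
| $\tau<1/3$, backward | $-0.0074$ | $0.87$ |
| $\tau<1/3$, forward | $0.0052$ | $-0.97$ |

In each row, the first number plus $0.007$ times the second is below $-0.001$. ∎

**Theorem 1.** *Suppose that (1) holds with $u\le10^{-3}$ and that Assumptions 1 and 2 hold. Put $\ell_2=\log_2(2+L\Delta/\varepsilon^2)$. Given $L$, $M$, and $\varepsilon$, Algorithm 2 returns a point with $\|\nabla f(x)\|\le\varepsilon$ after*
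$$
O\Big(\frac{\sqrt{n\ell_1M}\,\Delta}{\varepsilon^{3/2}}+n\ell_1(\ell_1+\ell_2)\Big)
$$
*gradient evaluations. The hidden constant is absolute.*

*Proof.* Every nonterminal iteration has $G_k>\varepsilon/2$, and $\|\nabla f(x_0)\|^2\le2L\Delta$. By Lemma 2, the number of iterations is therefore
$$
N=O(\Delta/\sigma+\ell_2)=O\big(\sqrt{mM}\,\Delta\,\varepsilon^{-3/2}+\ell_2\big).
$$

For every copy, $\bar LR\le2+L/\sqrt{M\varepsilon}$. By Lemma 1, each initialization costs $O(m)$ probes in addition to one probe per request. Copy $j$ is initialized at most $1+N/(2^jm)$ times. Summing over $j$, the total number of evaluations is $O(N+mj_{\max})$, where $j_{\max}$ is the largest index used.

Finally, the index used at iteration $k$ satisfies $2^j\le8G_k^2/\varepsilon^2$, and
$$
\frac{\|\nabla f(x_k)\|}{\varepsilon}\le\frac{\sqrt{2L\Delta}+LhN}{\varepsilon}
=O\Big(1+\frac{L\Delta}{\varepsilon^2}+\frac{L\ell_2}{\sqrt{M\varepsilon}}\Big).
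$$
Hence $j_{\max}=O(\ell_1+\ell_2)$. ∎

### 4.4 Complexity for Self-Concordant Functions

We now work under Assumptions 1 and 3. Put $\ell=\log_2\max(16,L/\varepsilon^2)$. The letter $C$ denotes absolute constants that do not depend on $c$. We choose $c$ small relative to these constants, and the $O(\cdot)$ notation may depend on that choice.

Call an invocation of Algorithm 3 *basic* if $\alpha\ge L$. Let $E\ge1$ be the least integer with $\theta_{E-1}^{-2}\ge2^\ell$. Then
$$
E=O(\log\ell),\qquad\log(1/\theta_i)=O(\ell)\quad(i\le E).
$$

At a nonterminal iteration at depth $i$, we have $G>c^i\varepsilon/2$. Since $8(5/4)^i\ge8+2i$, we also have $\theta_i^8\le c^{2i}/4$. Thus $\Lambda\ge\varepsilon^2/\theta_i^2$. Every call at depth $E$ is consequently basic, and no deeper call occurs.

We assume from now on that
$$
u\le c^{E+1}.\tag{8}
$$
Write $\psi=f+q$. At a nonterminal iteration, (2) and (8) give
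$$
\Gamma(x)\le2G/c^i,\qquad\|\bar r-\nabla\psi(x)\|\le3cG.\tag{9}
$$

Fix such an iteration of a nonbasic call, and define
$$
g=\nabla\psi(x),\quad W=\nabla^2\psi(x)+\Lambda I,\quad S=\Lambda W^{-1},\quad H_\Lambda=\Lambda(I-S).
$$
Then $0\prec S\preceq I$, $0\preceq H_\Lambda\preceq\Lambda I$, and $\sqrt\Lambda=G/\theta^5$.

The recursive calls concern the functions
$$\phi_z(w)=\psi(x+w)+\tfrac\Lambda2\|w-z\|^2.$$
All of them are self-concordant and have Hessian $W$ at zero. The next lemma shows that $Y$ is nearly affine.

**Lemma 3.** *Let $\|z\|\le4G/\mu$. Suppose a recursive call for $\phi_z$ returns $x+w$, and put $r=\nabla\phi_z(w)$. Then*
$$
\|w\|_W\le C\theta^3,\qquad\|Ww-(\Lambda z+r-g)\|_*\le C\theta^6,\tag{10}
$$
$$
\|r\|+\|\Lambda(z-w)-H_\Lambda z-Sg\|\le Cc\,(G+\|H_\Lambda z\|).\tag{11}
$$

*Proof.* By monotonicity, adding a convex quadratic with scalar Hessian to a convex function cannot decrease the norm of a gradient difference. Hence
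$$
\|\nabla f(x+w)-\nabla f(x)\|\le\|\nabla\psi(x+w)-g\|\le\|\Lambda z+r-g\|.\tag{12}
$$

The stopping rule, (2), and (8) give $\|r\|\le cG+c^{i+1}\Gamma(x+w)$. By (2), (9), and (12),
$$\Gamma(x+w)\le8G/c^i+2\|\nabla\psi(x+w)-g\|.$$
Therefore
$$
\|r\|\le9cG+2c\,\|\nabla\psi(x+w)-g\|.\tag{13}
$$

Since $\|\Lambda z\|\le4G/\theta^2$, inequalities (12) and (13) imply $\|\Lambda z+r-g\|\le CG/\theta^2$. This vector equals $\nabla\phi_z(w)-\nabla\phi_z(0)$. As $W\succeq\Lambda I$, its dual norm is at most $C\theta^3$. Facts (S1) and (S2) now give (10).

Write $Ww=\Lambda z+r-g-\xi$. Multiplication by $S$ yields
$$
\Lambda(z-w)=H_\Lambda z+Sg-Sr+S\xi,\qquad\|S\xi\|\le\sqrt\Lambda\|\xi\|_*\le C\theta G.\tag{14}
$$
Because $\nabla\psi(x+w)=r+\Lambda(z-w)$, substituting (14) into (13) gives $\|r\|\le Cc(G+\|H_\Lambda z\|)$. Equation (14) and $\theta\le c$ then give (11). ∎

**Lemma 4.** *The probes in Algorithm 3 satisfy (3) with $A=H_\Lambda+\mu I$. A nonbasic call at depth $i$, whose starting point has gap $\Delta_\psi$ for $\psi$, makes $O(\Delta_\psi/\theta_i^8+\ell)$ iterations.*

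*Proof.* By (11), $\|y(d)-Ad\|\le Cc(1+\|Ad\|)$, which implies (3) for small $c$. A null direction cannot occur, since $\|d\|=2/\mu$ implies $\|Ad\|\ge2$.

By (9) and (11), $\|Y_0\|\le1.1G$. For $z=\|Y_0\|d$, Lemma 1 therefore gives
$$
\|z\|\le4G/\mu,\qquad\|Y_0+Az\|\le0.055G,\qquad\|H_\Lambda z\|\le2G.
$$
For $w=w(z)$, with $r$ as in Lemma 3,
$$
\nabla\psi(x+w)+\mu w=r+\big(Y(z)+\mu z\big)-\theta^2Y(z).
$$
By (11), the right side differs from $Y_0+Az$ by at most $CcG$. Thus
$$
\|\nabla\psi(x+w)+\mu w\|\le0.1G.
$$

Put $\tau=\mu\|w\|/G$. Convexity gives
$$
\psi(x+w)-\psi(x)\le\nabla\psi(x+w)^\top w\le\theta^8(0.1\tau-\tau^2).
$$
If the next iteration is nonterminal, (9) shows that its value $G_+$ satisfies $G_+/G\le1.1(\tau+0.1)$. Using $\ln t\le t-1$, the change in $\psi+\theta^8\ln G$ is at most
$$
\theta^8(1.2\tau-\tau^2-0.89)\le-\theta^8/2.
$$

In a nonbasic call, $\nabla^2\psi\preceq2LI$. The first value of $G$ is therefore at most $C\sqrt{L\Delta_\psi}$, while every nonterminal value exceeds $c^i\varepsilon/2$. The logarithm of their ratio is $O(\Delta_\psi+\ell)$, which proves the bound. ∎

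It remains to show that doubling makes the recursive calls cheap.

**Lemma 5.** *Every call made from depth $i$ starts with a gap that is at most $1$ and is $O(n\ell\,\theta_{i+1}^8)$.*

*Proof.* The first call of a doubling sequence starts at $w=0$. Since $\Lambda\|z_0\|\le4G$, its Newton decrement is $\|g-\Lambda z_0\|_*\le6\theta^5$.

A later call minimizes $\phi_{2z}$ from $2w$, where $z$, $w$, and $r$ are as in Lemma 3. By (10) and (S2),
$$
\|\nabla\phi_{2z}(2w)-(2r-g)\|_*\le C\theta^6.
$$
By (11) and (S2), its Newton decrement is at most $C\theta^5(1+\|H_\Lambda z\|/G)$.

We have $\|H_\Lambda z\|/G\le4/\theta^2$, so this decrement is at most $1/2$. We also have $\|H_\Lambda z\|^2/G^2=O(n\ell)$. For evaluations arising from probes, this follows from Lemma 1(3), because $D=O(n\ell)$. For the other two evaluations, $\|H_\Lambda z\|\le2G$.

Now apply (S3) and use $\theta_i^{10}=\theta_{i+1}^8$. ∎

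**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumptions 1 and 3 hold, and that (1) holds with $u\le\ell^{-C_0}$. Given $L$ and $\varepsilon$, Algorithm 3 returns a point with $\|\nabla f(x)\|\le\varepsilon$ after*
$$(1+\Delta)(n\ell)^{O(\log\ell)}$$
*gradient evaluations.*

*Proof.* Since $E=O(\log\ell)$, a sufficiently large $C_0$ ensures (8).

In a basic call, $\alpha I\preceq\nabla^2\psi\preceq2\alpha I$. By (9), each step multiplies the true gradient norm by at most $0.6$. In terms of the caller's parameters, Lemma 5 bounds the initial norm by $\sqrt{2(2L+\Lambda)}$, and the tolerance is at least $cG$. The logarithm of their ratio is $O(\ell)$. A basic call thus uses $O(\ell)$ evaluations.

By Lemmas 4 and 5, every other recursive call makes $O(n\ell)$ iterations. The initial call makes $O(\Delta+\ell)$ iterations. Each nonbasic iteration evaluates $Y$ at $O(n\ell)$ points, and each evaluation makes $O(\ell)$ recursive calls.

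Induction from depth $E$ shows that all calls terminate and that the total number of evaluations is at most $(1+\Delta)\,[O(n^2\ell^3)]^{E+1}$. At depth zero, the stopping rule is equivalent to $\|\bar g(x)\|\le\varepsilon/2$. ∎

## 5 A Lower Bound for Self-Concordant Functions

We construct nested curved valleys. The error hides the slope of each valley until all stiffer valleys have been located, and a move along one valley forces the method to locate the stiffer ones again.

By translating and rescaling $x$, we may assume that $x_0=0$ and $\varepsilon=1$. This preserves self-concordance and the ratio $L/\varepsilon^2$.

### 5.1 The Hard Functions

Fix integers $1\le k\le n$ and $T\ge2$, and let $0<u\le1/2$. Choose two smooth functions on $\mathbb R$:

- $\beta\ge0$ is supported in $[-1,1]$, satisfies $\beta\ge1/2$ on $[-1/2,1/2]$, and has integer translates that sum to one;
- $\chi$ satisfies $\chi(t)=t$ on $[-1,1]$ and $0\le\chi'\le1$, with $\chi'=0$ outside $[-2,2]$.

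For $i=1,\dots,k$, define
$$
\Phi_i(p)=\sum_{z\in\mathbb Z^{i-1}}\xi_{i,z}\prod_{l<i}\beta(p_l-z_l),\qquad p\in\mathbb R^{i-1},
$$
where the $\xi_{i,z}$ are independent and uniform on $[0,1]$. In particular, $\Phi_1$ is a random constant, and $0\le\Phi_i\le1$.

There is an absolute constant $C_1\ge1000$ such that $C_1^k$ bounds $\Phi_i(p)\chi(t)$ and its derivatives up to order three. We also take $C_1^k$ to bound the Lipschitz constant of $\Phi_i$ in the maximum norm. Set
$$
V=C_1^kT/u,\qquad\rho=V^{-6T},\qquad s_1=\rho,\qquad a_i=\rho s_i^2,\qquad s_{i+1}=\rho^3a_i.
$$

For $y\in\mathbb R^n$, let
$$
\eta_i(y)=a_is_i\,\Phi_i(y_{<i}/s_i)\,\chi(y_i/s_i),\qquad
F(y)=\tfrac12\|y\|^2-\sum_{i=1}^k\eta_i(y).
$$
Finally, put $K=1/(\rho^2a_k)$, $\Sigma=\operatorname{diag}(K,K^2,\dots,K^k,K,\dots,K)$, and
$$
f(x)=F(\Sigma x)+1+1/\epsilon_{\rm f}.
$$

**Lemma 6.** *Every realization of $f$ is self-concordant and satisfies $\Delta\le1$ and $\nabla^2f\preceq2K^{2k}I$. Moreover, $\log(2K^{2k})=O(k2^kT\log V)$.*

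*Proof.* For $0\le j\le3$, the $j$th derivative of $\eta_i$ has norm at most $V\rho s_i^{3-j}$. The sum $\sum_i\eta_i$ and its first three derivatives therefore have norm at most $kV\rho\le1/2$.

It follows that $\Delta\le1$, that $\frac12I\preceq\nabla^2F\preceq\frac32I$, and that
$$
|D^3F[v,v,v]|\le\tfrac12\|v\|^3\le2(v^\top\nabla^2F\,v)^{3/2}.
$$
The last claim follows from $a_k=\rho^{5\cdot2^k-7}$. ∎

### 5.2 The Oracle

For a query $x$, write $y=\Sigma x$. Its *address* and *offset* at level $i$ are
$$
p_i=y_{<i}/s_i,\qquad w_i=y_i/a_i-\Phi_i(p_i).
$$
Level $i$ is *solved* if $|w_i|\le\rho$.

Let $t_j=\rho(1+u/4)^j$ for $0\le j\le J$, where $J$ is the least index with $t_J\ge8/u$. The thresholds $\pm t_j$ divide $\mathbb R$ into $[-\rho,\rho]$ and $2J+2$ other intervals. Our choice of $V$ gives
$$
J\le1+56(T/u)\ln V,\qquad2J+4\le V^2/4.\tag{15}
$$

The oracle returns $\bar f(x)=\frac12\|y\|^2+1+1/\epsilon_{\rm f}$. If all levels are solved, it returns the exact gradient. Otherwise, let $i$ be the largest unsolved level. It returns $\bar g(x)=\Sigma v$, where
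$$
v_l=y_l\quad(l<i),\qquad v_l=\partial_lF(y)\quad(l>i),\qquad
v_i=\begin{cases}a_i\operatorname{sign}(w_i)\,t_{j-1},&t_{j-1}<|w_i|\le t_j,\\ y_i,&|w_i|>t_J.\end{cases}
$$

**Lemma 7.** *This oracle satisfies (1). If some level is unsolved at $x$, then $\|\nabla f(x)\|>1$.*

*Proof.* The value error is at most $1/2\le\epsilon_{\rm f}|f(x)|$.

At the largest unsolved level,
$$
\partial_iF=y_i-a_i\Phi_i(p_i)\chi'(y_i/s_i)-\sum_{l>i}\partial_i\eta_l.
$$
The last sum has absolute value at most $V\sum_{l>i}a_l\le u\rho a_i/8$.

If $|w_i|\le t_J$, then $|y_i|\le s_i$ and hence $\chi'(y_i/s_i)=1$. If $|w_i|>t_J$, then $a_i\le ua_i|w_i|/8$. In both cases,
$$
|v_i-\partial_iF|\le\tfrac38ua_i|w_i|,\qquad|\partial_iF|\ge\tfrac78a_i|w_i|.
$$
Coordinate $i$ therefore contributes an error of at most $\frac u2\|\nabla f(x)\|$. Furthermore,
$$
\|\nabla f(x)\|\ge\tfrac78K^ia_i\rho\ge\frac{7K^{i-1}}{8\rho}>1.
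$$
The coordinates $l<i$ together contribute an error of at most $K^{i-1}/2\le\frac u2\|\nabla f(x)\|$. ∎

### 5.3 Counting the Queries

Fix a deterministic method, and count its output as a final query. A query *reaches* level $i$ if it solves every level above $i$.

For $i\ge1$, a query that reaches level $i$ is a *level-$i$ leader* if its vector $y_{\le i}$ is more than $\rho^2a_i$ away from that of every earlier level-$i$ leader. All distances in this subsection use the maximum norm. At level zero, only the first query reaching that level is a leader. Let $Q_i$ be the number of level-$i$ leaders.

**Lemma 8.** *For $1\le i\le k$ and every positive integer $q$,*
$$
\Pr\big(Q_i\le q\ \text{ and }\ Q_{i-1}\ge q/T\big)\le4^{-q}.
$$

*Proof.* Condition on all $\Phi_l$ with $l\ne i$. Let $\mathcal Z$ be the set of real numbers within distance $\rho$ of a threshold. It contains $[-2\rho,2\rho]$ and has measure at most $V^2\rho$.

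*Reports.* Process the level-$i$ leaders in order, and give each a report.

- If its address is within distance $3$ of an earlier opened leader, open it and report "old."
- Otherwise, if $w_i\in\mathcal Z$, open it and report "new."
- Otherwise, leave it unopened and report the interval containing $w_i$.

Opening a leader with address $p$ means reading all $\xi_{i,z}$ with $\|z-p\|_\infty\le2$. If there are fewer than $q$ leaders, pad the list with "old." By (15), the first $q$ reports have at most $(V^2/4)^q$ possible values.

*Replaying the run.* The reports and the variables read determine the oracle's answers. Indeed, whether a query reaches level $i$ does not depend on $\Phi_i$. If it does not reach that level, its answer does not depend on $\Phi_i$ either.

Otherwise, assign the query to the first leader within distance $\rho^2a_i$, possibly itself. Their addresses differ by less than $1$, and their offsets differ by at most $\rho^2(1+V)\le\rho$. There are two cases.

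- If the leader is unopened, the query's offset lies in the reported interval. Level $i$ is unsolved, and the interval determines the answer.
- If the leader is opened, the variables read determine $\Phi_i$ near the query's address, and hence the answer.

*Few reports are new.* Fix a candidate list of $q$ reports with $r$ entries "new." Replay the run as if this list were correct, and abandon the replay if it is inconsistent. The replay depends on the variables $\xi_{i,z}$ only through those it reads.

At a leader reported as new, the lattice point nearest to its address has an unread variable. This variable has weight at least $2^{-k}$ in $\Phi_i$. Conditionally on the variables already read, the probability that $w_i\in\mathcal Z$ is thus at most
$$2^kV^2\rho\le V^{-4T}.$$
The opening determines whether this event occurs. By successive conditioning, the candidate is the true list with probability at most $V^{-4Tr}$.

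A union bound shows that, except with probability $4^{-q}$, fewer than $q/(2T)$ of the first $q$ reports are new. Assume that this holds and that $Q_i\le q$.

*Charging the next level.* Every level-$(i-1)$ leader solves level $i$, so it is assigned to an opened level-$i$ leader. Starting there, follow the links from old leaders to earlier opened leaders. Stop on reaching a new leader or after visiting $2T$ leaders. All visited addresses lie within distance $6T$ of the initial query's address.

Distinct level-$(i-1)$ leaders have level-$i$ addresses more than $\rho^2a_{i-1}/s_i=1/\rho>12T$ apart. For $i=1$, there is at most one such leader. The chains are therefore disjoint.

Fewer than $q/(2T)$ chains contain a new leader, and at most $q/(2T)$ chains have length $2T$. Hence $Q_{i-1}<q/T$. ∎

**Theorem 3.** *Let $\ell=\log_2(L/\varepsilon^2)$ be sufficiently large. Suppose that $n\ge\log_2\ell$, $u\ge2^{-\sqrt\ell}$, and $\epsilon_{\rm f}>0$. Consider any randomized method that makes at most $\ell^{(\log_2\ell)/30}$ evaluations.*

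*There are a function satisfying Assumptions 1 and 3 with $\Delta\le1$, and an oracle satisfying (1), for which the method outputs an $\varepsilon$-stationary point with probability at most $1/10$.*

*Proof.* It suffices to treat $u=2^{-\sqrt\ell}$. Take $k=\lfloor\frac15\log_2\ell\rfloor$ and $T=2^k$. Then
$$
k2^kT\log V=O\big(k\ell^{2/5}(k+\sqrt\ell)\big)=o(\ell).
$$
By Lemma 6, the hard functions belong to the stated class for large $\ell$. Including the output, the method makes at most $T^k=2^{k^2}$ queries.

Fix the method's random seed. We have $Q_k\le T^k$. Applying Lemma 8 with $q=T^i$ for $i=k,\dots,1$ shows that $Q_0=0$, except with probability
$$
\sum_{i=1}^k4^{-T^i}<\frac1{10}.
$$
When $Q_0=0$, the output is not stationary, by Lemma 7. Averaging over the seed and then choosing a realization of the $\xi_{i,z}$ completes the proof. ∎

Theorems 2 and 3 determine the complexity up to the constant in the exponent. For $\Delta\le1$, $\log_2\ell\le n\le\ell^{O(1)}$, and $2^{-\sqrt\ell}\le u\le\ell^{-C_0}$, both the deterministic and the randomized complexity are
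$$\ell^{\Theta(\log\ell)}.$$
The gradient error is responsible for this growth. With exact gradients, the iteration $y\leftarrow y-\nabla F(y)$ halves $\|\nabla F\|$ at each step and solves every hard instance in $O(\ell)$ evaluations.

## 6 Conclusion

For nonconvex functions with Lipschitz gradient and Hessian, about ten bits of gradient accuracy suffice for the exponent $\varepsilon^{-3/2}$, whatever the conditioning. Under self-concordance, limited precision leads to quasi-polynomial complexity, and in the range above no method can avoid it.

These are oracle-complexity results. The algorithms use dense matrices, exact internal arithmetic, and known smoothness bounds. Their constants are not optimized, and we have not tested them numerically. The lower bound uses adversarial normwise errors and does not establish hardness for componentwise rounding.

Open questions include the optimal dimension dependence in Theorem 1, whether Theorem 2 holds for constant $u$, and whether limited-memory updates admit similar guarantees.

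## References

1. D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. NeurIPS, 2025.
2. A. Basu, P. Kerger, M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.
3. A. S. Berahas, L. Cao, K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM J. Optim.* 31, 2021.
4. M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.
5. C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.* 19, 1965.
6. C. G. Broyden, J. E. Dennis, J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12, 1973.
7. N. Doikov, G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.
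8. J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.* 114, 2008.
9. H. Hamaguchi, N. Marumo, A. Takeda. Practical regularized quasi-Newton methods with inexact function values. arXiv:2603.10642, 2026.
10. P. Kerger, M. Molinaro, H. Jiang, A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. ICML, 2024.
11. Y. Nesterov. *Lectures on Convex Optimization*, 2nd edn. Springer, 2018.
12. Y. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
13. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.
14. S. M. Rump. Inversion of extremely ill-conditioned matrices in floating-point. *Japan J. Indust. Appl. Math.* 26, 2009.
15. H.-J. M. Shi, Y. Xie, R. Byrd, J. Nocedal. A noise-tolerant quasi-Newton algorithm for unconstrained optimization. *SIAM J. Optim.* 32, 2022.
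16. N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
17. A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
18. A. Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.
19. Y. Xie, R. H. Byrd, J. Nocedal. Analysis of the BFGS method with errors. *SIAM J. Optim.* 30, 2020.
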